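\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathsf T}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tb}{\mathrm{Beta}}
\newcommand{\err}{\mathrm{err}}

\title{Sharp Efficiency and Uniform Normal Approximation of Closed-form Estimators for the Beta Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xiao proved that two closed-form estimators of the beta distribution are consistent and asymptotically normal at each fixed parameter, and observed numerically that they are nearly efficient. In this paper, both estimators are given quantitative guarantees on the whole parameter space. First, their asymptotic covariance matrices are always smaller than twice the Cram\'er--Rao bound. The factor two is sharp, and no pair of unbiased estimating equations linear in the parameters has a smaller worst-case factor. Second, they satisfy deviation and Berry--Esseen bounds with universal constants, in terms of an explicit effective sample size $N$. Along an arbitrary sequence of parameters, they are asymptotically normal if and only if $N\to\infty$. In addition, one multiplicative scoring step gives an explicit estimator which is always positive and satisfies the same bounds with the Cram\'er--Rao covariance.
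\end{abstract}

\section{Introduction}

The choice between the method of moments and maximum likelihood (ML) is an old trade-off between simplicity and precision. For the gamma and beta distributions, the moment estimators are explicit but inefficient, whereas the ML estimators have to be computed by iteration. The cost of iteration matters when a model is fitted many times, and this has prompted a search for explicit estimators that lose little information.

\citet{ye} obtained such estimators for the gamma distribution. For the beta distribution, \citet{tamae} introduced the score-adjusted moment (SAM) estimator, which \citet{papadatos} derived from a Stein identity. \citet{chen} gave another derivation and proposed a second estimator, the refined score-adjusted (RSA) estimator. Their Propositions 1 and 2 state that both estimators are positive whenever the observations are not all equal, strongly consistent, and asymptotically normal. Their comparison with ML is numerical.

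Later work has followed two lines. \citet{oik} proved that the SAM estimator has smaller componentwise asymptotic variances than the moment estimator for every beta distribution. \citet{chang}, \citet{ebner} and \citet{vila} obtained asymptotic efficiency at a fixed parameter by adding a second estimation step, and \citet{vila} also embedded the RSA estimator in a one-parameter family. For the ML estimator, \citet{anastasiou} gave a finite-sample normal approximation bound whose constants depend on the parameters. These results do not determine the largest possible loss of the closed-form estimators relative to ML. Nor do they say how many observations are needed when a shape parameter is very small or very large.

To fix the notation, let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X\sim\tb(\alpha,\beta)$, and put $\theta=(\alpha,\beta)^\T$, $s=\alpha+\beta$, $Y=1-X$ and $T=\ln(X/Y)$. A bar denotes a sample mean. The SAM and RSA estimators are, respectively,
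\[
\tilde\theta=\frac{1}{\overline{XT}-\overline X\cdot\overline T}\binom{\overline X}{\overline Y},\qquad
\breve\theta=\frac{1}{M_XM_Y-\overline{\ln X}\cdot\overline{\ln Y}}
\binom{(1+M_X)\overline{\ln Y}+(1+M_Y)M_X}{(1+M_Y)\overline{\ln X}+(1+M_X)M_Y},
\]
where $M_X=\overline{X\ln X/Y}$ and $M_Y=\overline{Y\ln Y/X}$. Their asymptotic covariance matrices are denoted by $\Sigma_1$ and $\Sigma_2$. With $\psi$ the digamma function and $\psi_k$ its $k$th derivative, the Fisher information is
\[
\I=\I(\theta)=\begin{bmatrix}\psi_1(\alpha)-\psi_1(s)&-\psi_1(s)\\-\psi_1(s)&\psi_1(\beta)-\psi_1(s)\end{bmatrix}.
\]

This study strengthens the two propositions of \citet{chen} without restricting the parameters. We prove that $\Sigma_j\prec2\I^{-1}$ everywhere and that the factor two is the best possible. We then replace consistency and asymptotic normality by finite-sample bounds with universal constants, and identify exactly the parameter sequences along which the normal limit holds.

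The paper proceeds as follows. Section~\ref{sec:eff} determines the worst-case efficiency. Section~\ref{sec:unif} presents the uniform bounds and the efficient correction. Section~\ref{sec:num} gives some numerical values, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Worst-case efficiency of the closed-form estimators}\label{sec:eff}

Both estimators are instances of Stein's method of moments \citep{ebner}, and they take a simple form on the logit scale. For functions of the observation, let a prime denote $d/dT=XY\,d/dX$, and define
\[
\A f=f'+Zf,\qquad Z=\alpha Y-\beta X .
\]
The estimators solve $\overline{\A f_1}=\overline{\A f_2}=0$ in $(\alpha,\beta)$, where $f=(f_1,f_2)^\T$ is
\begin{equation}\label{eq:f}
f=(1,\,T)^\T\quad\text{for SAM},\qquad f=\Big(\frac{-\ln X}{Y},\,\frac{-\ln Y}{X}\Big)^\T\quad\text{for RSA}.
\end{equation}
Their asymptotic covariances are therefore given by the sandwich formula\footnote{In the expression for $\rho$ in Proposition 2 of \citet{chen}, the factor $\alpha+\beta+1$ should read $\alpha+\beta-1$. We work directly from \eqref{eq:sand} and do not use that expression.}
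\begin{equation}\label{eq:sand}
\Sigma=J^{-1}\Omega J^{-\T},\qquad J=\E[f\cdot(Y,-X)],\qquad\Omega=\cov(\A f).
\end{equation}

The estimators are explicit because their equations are linear in the parameters. More generally, by a \emph{linear system} we mean a pair of estimating functions, each of the form $h_0(X)+\alpha h_1(X)+\beta h_2(X)$ and with mean zero for every $\theta$, where the functions $h_k$ do not depend on $\theta$ and are square integrable under every beta distribution. The classical moment equations and each fixed member of the family of \citet{vila} are further examples. We show in Section~\ref{app:lower} that every linear system has the form $\A f$, so that \eqref{eq:sand} applies to it whenever $J$ is nonsingular.

\begin{proposition}\label{P1}\hfill
\begin{enumerate}[(i)]
\item For all $\alpha,\beta>0$ and $j=1,2$,
\[
1\le\det(\I\Sigma_j)<2\qquad\text{and}\qquad \I^{-1}\preceq\Sigma_j\prec2\,\I^{-1}.
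\]
\item Consider any linear system for which $J$ is nonsingular at $\alpha=\beta=\varepsilon$ for all small $\varepsilon>0$. Along these parameters,
\[
\liminf_{\varepsilon\to0}\lambda_{\max}(\I\Sigma)\ge2 .
\]
In particular, $\sup_\theta\lambda_{\max}(\I\Sigma_j)=\sup_\theta\det(\I\Sigma_j)=2$, and both estimators are minimax among linear systems for either criterion.
\end{enumerate}
\end{proposition}

Thus both estimators have efficiency above one half for every linear combination of $\alpha$ and $\beta$, and one half is the exact infimum. The near-efficiency observed by \citet{chen} does not extend to strongly U-shaped distributions, and no other linear system repairs this.

\section{Uniform bounds and an efficient correction}\label{sec:unif}

The sample size alone cannot control the error on the whole parameter space. If $\alpha$ is much smaller than $\min(\beta,1)$, most observations are close to zero and say little about $\beta$. This leads to the \emph{effective sample size}
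\[
N=n\varrho,\qquad\varrho=\frac{\min(\alpha,\beta,1)}{\min\{\max(\alpha,\beta),1\}}\in(0,1].
\]
Note that $N=n$ if $\alpha=\beta$ or if $\alpha,\beta\ge1$. For an estimator $\hat\theta=(\hat\alpha,\hat\beta)^\T$, put
\begin{align*}
\err(\hat\theta,\theta)&=\max\{|\hat\alpha/\alpha-1|,\ |\hat\beta/\beta-1|\},\\
D_n(\hat\theta,\Sigma)&=\sup_B\big|\PP_\theta\{\sqrt n\,\Sigma^{-1/2}(\hat\theta-\theta)\in B\}-\PP(\mathcal N\in B)\big|,
\end{align*}
where $\mathcal N$ is standard bivariate normal and $B$ ranges over the convex Borel sets. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{P2}
Let $(\hat\theta,\Sigma)$ be $(\tilde\theta,\Sigma_1)$ or $(\breve\theta,\Sigma_2)$. The following statements hold for all $n\ge2$ and all $\alpha,\beta>0$.
\begin{enumerate}[(i)]
\item For each even $p\ge2$ there is a constant $C_p$, depending only on $p$, such that
\[
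\PP_\theta\{\err(\hat\theta,\theta)\ge\varepsilon\}\le C_p(N\varepsilon^2)^{-p/2},\qquad0<\varepsilon\le1 .
\]
\item There is a universal constant $C$ such that
\[
\Phi(-\sqrt{3N})\le D_n(\hat\theta,\Sigma)\le C/\sqrt N .
\]
Hence, along any sequence $\theta_n$, we have $D_n\to0$ if and only if $N\to\infty$.
\item The scale $N^{-1/2}$ in (i) is optimal near every $\theta$. For $0<\varepsilon\le1/3$, there is a point $\theta^*\in[\alpha,(1+3\varepsilon)\alpha]\times[\beta,(1+3\varepsilon)\beta]$ such that every estimator $\check\theta$ satisfies
\[
\max_{\vartheta\in\{\theta,\theta^*\}}\PP_\vartheta\{\err(\check\theta,\vartheta)\ge\varepsilon\}\ge\tfrac14e^{-14N\varepsilon^2}.
\]
\end{enumerate}
\end{proposition}

At a fixed parameter, (i) with $p=4$ gives strong consistency and (ii) gives asymptotic normality, so the limit theorems of \citet{chen} are recovered.

To remove the factor two, one has to go beyond linear systems. We use Le Cam's one-step idea, as did \citet{chang} and \citet{vila}, but take the step on the logarithmic scale so that positivity is preserved. With $\hat\theta$ equal to $\tilde\theta$ or $\breve\theta$, define
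\[
\delta=\I(\hat\theta)^{-1}\binom{\overline{\ln X}-\psi(\hat\alpha)+\psi(\hat\alpha+\hat\beta)}{\overline{\ln Y}-\psi(\hat\beta)+\psi(\hat\alpha+\hat\beta)},\qquad
\hat\theta^+=\binom{\hat\alpha\exp(\delta_1/\hat\alpha)}{\hat\beta\exp(\delta_2/\hat\beta)} .
\]
Efficiency of such a step at a fixed parameter is classical. The next result shows that a single step suffices uniformly over the parameter space.

\begin{proposition}\label{P3}\hfill
\begin{enumerate}[(i)]
\item The estimator $\hat\theta^+$ is well-defined and positive unless all observations are equal.
\item Parts (i) and (ii) of Proposition~\ref{P2} hold for $(\hat\theta^+,\I^{-1})$.
\item There is a universal constant $C$ such that, for all $n\ge2$, $\theta$ and $t>0$,
\[
\big|\PP_\theta\{n(\hat\theta^+-\theta)^\T\I(\hat\theta^+)(\hat\theta^+-\theta)\le t\}-\PP(\chi^2_2\le t)\big|\le C/\sqrt N .
\]
\end{enumerate}
\end{proposition}

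\section{Numerical evaluation}\label{sec:num}

Table~\ref{tab} evaluates $\det(\I\Sigma_j)$ from \eqref{eq:sand} on the diagonal $\alpha=\beta$. The loss is small for moderate parameters, in agreement with \citet{chen}, and it approaches the bound of Proposition~\ref{P1} as the parameters decrease. These values are not used in the proofs.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\alpha=\beta$&1&0.5&0.1&0.01\\
\midrule
SAM&1.11&1.25&1.69&1.96\\
RSA&1.00&1.01&1.41&1.92\\
\bottomrule
\end{tabular}
\caption{Generalized asymptotic variance relative to the ML estimator.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

We have shown that the SAM and RSA estimators have worst-case efficiency exactly one half, which is the best attainable with two linear estimating equations. Their finite-sample accuracy is governed by the single quantity $N$, and one explicit correction makes them efficient along every parameter sequence with $N\to\infty$. We have not evaluated the constants $C$ and $C_p$. Obtaining practical values for them, and extending the results to the Dirichlet distribution, are natural next steps.

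\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Preliminaries}

Throughout, we write
\[
\mu=\frac\alpha s,\quad\nu=\frac\beta s,\quad r=\frac1{s+1},\quad w=1-r,\quad m=\alpha\beta r,\quad\gamma=\frac{2}{1+r}=1+\frac{s}{s+2}.
\]
Let $\E_+$ denote expectation under $\tb(\alpha+1,\beta+1)$, so that $s\E[XYF]=m\E_+F$. For $v\in\mathbb R^2$, let $\ell_v$ be the centred version of $v^\T(\ln X,\ln Y)^\T$. Then $\ell_v'=v^\T(Y,-X)^\T$, and we put $\|v\|^2=\|v\|_\theta^2=\var(\ell_v)=v^\T\I v$.

The density of $T$ is proportional to $X^\alpha Y^\beta$. Its logarithmic derivative is the bounded function $Z$, and $Z'=-sXY$. Let $F$ and $H$ be locally absolutely continuous, and square integrable together with their derivatives. Integration by parts gives the standard identities
\begin{equation}\label{eq:stein}
\E\,\A F=0,\qquad\E[\ell_v\,\A F]=-\E[F\ell_v'],\qquad\E[\A F\,\A H]=\E[F'H']+m\E_+[FH].
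\end{equation}
By the second identity, $-J$ is the covariance between $\A f$ and the score. Hence $\Sigma\succeq\I^{-1}$.

We also use the Poincar\'e inequality $\var F\le\E[X(1-X)(dF/dX)^2]/(a+b)$ for $\tb(a,b)$. It expresses the spectral gap of the Jacobi operator, whose eigenvalues are $k(k+a+b-1)$, $k\ge0$ \citep[Section 2.7]{bgl}. Under $\E_+$ it reads
\begin{equation}\label{eq:poinc}
m\,\var_+F\le(\gamma-1)\,\E F'^2 .
\end{equation}

Finally, put
\[
x=\frac{\alpha}{\alpha+\frac12},\quad y=\frac{\beta}{\beta+\frac12},\quad z=\frac{s}{s+\frac12},\quad\xi=xy,\quad
\kappa=\Big(1-\frac\xi2\Big)\Big(1-\frac{z+\xi}{2s+4}\Big)<1 .
\]

\begin{lemma}\label{L1}
There are $g_s,h_\alpha,h_\beta\in[\frac12,1]$ such that, for all $v=(\alpha\tau_1,\beta\tau_2)^\T$,
\begin{equation}\label{eq:norm}
\|v\|^2=\mu\nu(s+g_s)(\tau_1-\tau_2)^2+\nu h_\alpha\tau_1^2+\mu h_\beta\tau_2^2 .
\end{equation}
Moreover, $\det\I\le2\kappa/(\gamma ms^2)$.
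\end{lemma}

\noindent\emph{Proof.} Let $g_u=u^2\psi_1(u)-u$. We have $\psi_1(u)=\int_0^\infty e^{-ut}\,t/(1-e^{-t})\,dt$. The derivative of $t/(1-e^{-t})$ is $\chi(1-e^{-t})$, where
\begin{equation}\label{eq:chi}
\chi(u)=\sum_{k\ge0}\frac{u^k}{(k+1)(k+2)},\qquad\frac12\le\chi(u)\le\frac{1+u}2\quad(0\le u\le1),
\end{equation}
and it increases from $1/2$ to $1$. Two integrations by parts therefore give $g_u=(1+\E e^{-uR})/2$ for a positive random variable $R$. In particular $g$ is convex and decreasing, $g_0=1$ and $g>1/2$.

Define $h_\alpha=g_s+(g_\alpha-g_s)/\nu$ and $h_\beta=g_s+(g_\beta-g_s)/\mu$. Substituting $\psi_1(u)=1/u+g_u/u^2$ into $\I$ gives \eqref{eq:norm}. The numbers $h_\alpha$ and $h_\beta$ are the values at zero of the secant lines of $g$ through $\alpha,s$ and through $\beta,s$. By convexity they lie in $[g_s,1]$, and $h_\alpha\ge h_\beta$ when $\nu\ge\mu$. Consequently,
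\[
G:=g_\alpha+g_\beta-g_s=\nu h_\alpha+\mu h_\beta\ge(h_\alpha+h_\beta)/2\ge\sqrt{h_\alpha h_\beta}.
\]
The midpoint bound $\psi_1(u+1)=\sum_{k\ge1}(u+k)^{-2}\le1/(u+\frac12)$ gives $g_u\le1-u/(2u+1)$. Together with Chebyshev's association inequality, this yields
\[
G=1-\tfrac12\E[(1-e^{-\alpha R})(1-e^{-\beta R})]\le1-2(1-g_\alpha)(1-g_\beta)\le1-\xi/2 .
\]
Taking the determinant in \eqref{eq:norm}, we obtain
\[
\alpha\beta s^2\det\I=(s+g_s)G+h_\alpha h_\beta\le G(s+g_s+G)\le(s+2)\kappa .
\]
Since $(s+2)/(\alpha\beta)=2/(\gamma m)$, the lemma follows.\hfill$\square$

\subsection{Proof of Proposition \ref{P1}}

\subsubsection{Proof of Proposition \ref{P1} (i)}

Both eigenvalues of $\I\Sigma_j$ are at least one, so it suffices to prove $\det(\I\Sigma_j)<2$. Let $K=\E[f'f'^\T]$ and $d=(d_1,d_2)^\T=\E_+f$. By \eqref{eq:stein} and \eqref{eq:poinc}, $\Omega\preceq\gamma K+mdd^\T$. Therefore
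\begin{equation}\label{eq:om}
\det\Omega\le\gamma^2\,\E f_1'^2\,\E f_2'^2+\gamma m\,\E(d_1f_2'-d_2f_1')^2 .
\end{equation}
The identity $\E\,\A F=0$ reads $s\E[XF]=\alpha\E F+\E F'$, and it gives
\begin{equation}\label{eq:J}
s|\det J|=|\E f_1\,\E f_2'-\E f_2\,\E f_1'| .
\end{equation}
For the SAM estimator, $\det\Omega\le\gamma m$ and $|\det J|=1/s$. Hence $\det(\I\Sigma_1)\le2\kappa<2$ by Lemma~\ref{L1}. The RSA estimator requires three steps.

\paragraph{Step 1: reduction to two unknown numbers.}
Differentiating \eqref{eq:f} gives
\[
f_1'=Xf_1-1=-Y\chi(Y),\qquad f_2'=1-Yf_2=X\chi(X).
\]
Define $a$ and $b$ by $\E f_2'=\mu(1-a/2)$ and $\E f_1'=-\nu(1-b/2)$. By \eqref{eq:chi}, $\E X^2=\mu(\alpha+1)r$ and symmetry,
\begin{equation}\label{eq:rect}
a_0:=\beta r\le a\le1,\qquad b_0:=\alpha r\le b\le1 .
\end{equation}
From $\E\,\A f=0$ we get $\alpha\E f_1=s+(s-1)\E f_1'$ and $\beta\E f_2=s-(s-1)\E f_2'$. Substitution into \eqref{eq:J} yields
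\begin{equation}\label{eq:W}
|\det J|=\frac{W}{ws},\qquad W=1-\frac{r(a+b-ab)}2-\frac{ab}4\ge\frac14 .
\end{equation}

We next bound the terms in \eqref{eq:om}. The logarithmic mean dominates the geometric mean, so $Yf_2^2\le1$. Thus $(1-f_2')^2\le Y$, that is, $f_2'^2\le2f_2'-X$. It follows that $\E f_2'^2\le\mu(1-a)$, and by symmetry $\E f_1'^2\le\nu(1-b)$. By Jensen's inequality with weights $X,Y$, and since $\chi^2\le(3\chi-1)/2$,
\[
\E(d_1f_2'-d_2f_1')^2\le\E[d_1^2X\chi(X)^2+d_2^2Y\chi(Y)^2]\le\mu d_1^2(1-\tfrac34a)+\nu d_2^2(1-\tfrac34b).
\]
The midpoint bound for $\psi_1$ and the same inequality between means give
\begin{equation}\label{eq:d}
d_1=\frac{s+1}{\beta}[\psi(s+1)-\psi(\alpha+1)]\le\frac{s+1}\beta\ln\frac{s+\frac12}{\alpha+\frac12}\le\frac{s+1}{\sqrt{(s+\frac12)(\alpha+\frac12)}} .
\end{equation}
Hence $w^2\mu d_1^2\le zx$, and likewise $w^2\nu d_2^2\le zy$. Since $\mu\nu=mr/w^2$, we obtain $\det\Omega\le\gamma mH(a,b)/w^2$, where
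\[
H(a,b)=\gamma r(1-a)(1-b)+zx(1-\tfrac34a)+zy(1-\tfrac34b).
\]
With Lemma~\ref{L1} and \eqref{eq:W}, this gives $\det(\I\Sigma_2)\le2\kappa H(a,b)/W^2$.

\paragraph{Step 2: reduction to four points.}
Put $t=\sqrt{ab}\le1$. Then
\[
1-W\ge t\{r+(1-2r)t/4\}\ge t\min\{r,(1+2r)/4\}.
\]
Now $r^2\ge(6r-1)/10$ and $(1+2r)^2/16\ge r/2\ge(6r-1)/10$, so $(1-W)^2\ge ab(6r-1)/10$. Also $2W-1=r(1-a)(1-b)+w-ab/2$. Adding these two relations gives
\[
W^2\ge L(a,b):=r(1-a)(1-b)+w(1-\tfrac35ab).
\]
It remains to prove $L-\kappa H>0$ on the rectangle \eqref{eq:rect}. This function is affine in each of $a$ and $b$. It is therefore enough to check the points $(1,1)$, $(1,0)$, $(0,1)$ and $(a_0,b_0)$, because the first three also cover the corners $(1,b_0)$ and $(a_0,1)$.

\paragraph{Step 3: the four points.}
We have $z=2w/(1+w)=w(2-z)$ and $x,y\le z$. Concavity of $u/(u+\frac12)$ gives $x+y\le2w$, and so $\xi\le w^2$.

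At $(1,1)$, it suffices to show $(1-\xi/2)(x+y)<4(1+w)/5$. The left side is at most $2w$, which settles $w\le1/2$. It is also at most $(1-\xi/2)(1+\xi)\le9/8$, which settles $w\ge1/2$.

At $(1,0)$, it suffices to show $(2-z)(1-\xi/2)(y+x/4)<1$. We have
\[
(1-\xi/2)(y+x/4)\le y+x(\tfrac14-\tfrac12y^2)\le y+z(1-y)^2\le z\{1+(1-z)^2\},
\]
where the last step uses convexity in $y\in[0,z]$. Multiplying by $2-z$ gives $1-(1-z)^4<1$. The point $(0,1)$ is symmetric.

At $(a_0,b_0)$, put $q=rw\le1/4$ and $\eta=\xi/(2s+4)=\gamma r\xi/4\le r\xi/2$. Direct calculation gives
\[
a_0b_0\le\xi/4,\quad(1-a_0)(1-b_0)=r+a_0b_0,\quad xa_0+yb_0=\xi,\quad x+y=z+\xi(2-z).
\]
Hence $H\le\gamma r^2+z^2+\xi z(\frac54-z)+\eta$. Here
\[
\gamma r^2+z^2=1-q\Big\{\frac1{1+r}+\frac r{(2-r)^2}\Big\}\le1-\frac{5q}6,
\]
because the term in braces is at least $(8-4r)/9+r(1+r)/4\ge8/9-(7/36)^2>5/6$. Moreover,
\[
z(\tfrac54-z)=\tfrac14+\tfrac r2(2-z)(z-\tfrac14)\le\tfrac14+\tfrac38r .
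\]
Thus $H\le H_0+\eta$ with $H_0=1-\frac56q+\xi(\frac14+\frac38r)$, and
\[
(1-\eta)H\le H_0+\eta(1-H_0)\le H_0+\tfrac5{12}qr\xi .
\]
Since $1-z/(2s+4)=1/(1+q/2)$, we have $(1+q/2)\kappa\le(1-\xi/2)(1-\eta)$. Therefore
\[
(1+q/2)\kappa H\le1-\tfrac56q+\xi\{-\tfrac14+\tfrac38r+\tfrac5{12}q(1+r)\}.
\]
On the other hand, $L=1-q-(\frac35w-r)a_0b_0\ge1-q-\frac3{20}w^2\xi$, so
\[
(1+q/2)L\ge1-\tfrac12q-\tfrac12q^2-\tfrac3{16}w^2\xi .
\]
Subtracting, and then using $1/16\ge q/4$ and $\xi\le w^2$, we find
\begin{align*}
(1+q/2)(L-\kappa H)&\ge\frac q3-\frac{q^2}2-\xi\Big\{\frac{3r^2-1}{16}+\frac{5q(1+r)}{12}\Big\}\\
&\ge\frac q3-\frac{q^2}2-w^2\Big\{\frac{3r^2}{16}+\frac{q(2+5r)}{12}\Big\}
=\frac q{48}(8-37r+65r^2-20r^3).
\end{align*}
The cubic is at least $8-37r+45r^2$, which is positive because $37^2<4\cdot8\cdot45$. This completes the proof.

\subsubsection{Proof of Proposition \ref{P1} (ii)}\label{app:lower}

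We first show that every member $h_0+\alpha h_1+\beta h_2$ of a linear system equals $\A F$ for some $F$. Unbiasedness at positive integer parameters says that
\[
\int_0^1\big[(h_0+h_1+h_2)P+uh_1\,\partial_1P+(1-u)h_2\,\partial_2P\big]\,du=0
\]
for all monomials $P$ in two variables. Here $h_k$ is evaluated at $u$, and $P$ and its derivatives at $(u,1-u)$. By density, the identity holds for all $P\in C^1([0,1]^2)$. Taking $P(u_1,u_2)=(u_1+u_2-1)\phi(u_1)$ with arbitrary smooth $\phi$ shows that $Xh_1+Yh_2=0$. Thus $h_1=YF$ and $h_2=-XF$ with $F=h_1-h_2$. Taking $P=\phi(u_1)$ then shows that $h_0=F'$ weakly, as required.

Let $\mathcal F$ be the span of the two functions obtained in this way, and let $\alpha=\beta=\varepsilon$. The eigenvalues of $(\I\Sigma)^{-1}$ are the squared canonical correlations between the two-dimensional spaces $\A\mathcal F$ and $\{\ell_v:v\in\mathbb R^2\}$. It therefore suffices to find a nonzero element of one space whose squared multiple correlation with the other is at most $1/2+o(1)$. By \eqref{eq:stein}, $Z=\A1$ satisfies $\var Z=m$ and $\cov(Z,T)=-1$. Hence
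\begin{equation}\label{eq:half}
\mathrm{Corr}(Z,T)^2=\frac{2\varepsilon+1}{2\varepsilon^2\psi_1(\varepsilon)}\to\frac12 .
\end{equation}

Suppose that $1\in\mathcal F$. Then $Z\in\A\mathcal F$. By symmetry, $Z$ and $T$ are both uncorrelated with $\ln X+\ln Y$, so \eqref{eq:half} is the squared multiple correlation of $Z$ with the scores.

Suppose that $1\notin\mathcal F$. For a sufficiently large compact interval $B$, the expression $|F|_B=(\int_BF'^2\,dT)^{1/2}$ is then a norm on $\mathcal F$. For $\varepsilon\le1$, the density of $T$ is at least $c\varepsilon$ on $B$, so $\var(\A F)\ge c\varepsilon|F|_B^2$. The $\tb(1+\varepsilon,1+\varepsilon)$ densities are uniformly bounded, so $|\E_+F|\le C|F|_B$. Uniformly in nonzero $F\in\mathcal F$,
\[
\mathrm{Corr}(\A F,Z)^2=\frac{m(\E_+F)^2}{\var(\A F)}=O(\varepsilon).
\]
By \eqref{eq:half}, the standardized score $T/\sqrt{\var T}$ is a multiple of $Z$ plus an orthogonal term of variance $1/2+o(1)$. Its squared multiple correlation with $\A\mathcal F$ is thus at most $1/2+o(1)$. This proves the limit, and the remaining assertions follow from part (i).

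\subsection{Uniform moment bounds}

From now on, the constants in $\lesssim$ and $\asymp$ depend only on the orders of the moments involved. By mirror-image symmetry we assume $\alpha\le\beta$. With $\beta_*=\min(\beta,1)$,
\[
s\asymp\beta,\qquad s+1\asymp\beta/\beta_*,\qquad m\asymp\alpha\beta_*,\qquad\varrho=\min(1,\alpha/\beta_*).
\]
The matrices $\I$, $J$ and $\Omega$ degenerate at the boundary of the parameter space, so we use bases adapted to $\theta$. For the parameters, take
\[
v_0=(\alpha,\beta)^\T,\qquad v_1=\frac{(\alpha^2,-\beta^2)^\T}{\sqrt{(s+2)\alpha\beta}},\qquad\ell_j=\ell_{v_j}.
\]
For the span of $f_1$ and $f_2$, take
\begin{align*}
e_0&=m^{-1/2},& e_1&=T-\E_+T&&\text{for SAM},\\
e_0&=m^{-1/2}r(\alpha f_1+\beta f_2),& e_1&=d_1f_2-d_2f_1&&\text{for RSA}.
\end{align*}

\begin{lemma}\label{L2}
For even $p\ge2$ and $i,j\in\{0,1\}$,
\begin{equation}\label{eq:mom}
\E|\A e_i|^p+\E|\sqrt\varrho\,e_i\ell_j'|^p+\E|\ell_j|^p\lesssim\varrho^{1-p/2}.
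\end{equation}
The matrix $M=(\E[e_i\ell_j'])$ has a uniformly bounded inverse, and $\|t_0v_0+t_1v_1\|\asymp|t|$ for $t=(t_0,t_1)^\T\in\mathbb R^2$.
\end{lemma}

\noindent\emph{Proof.} Let $\sigma(u)=\max(u^{-1},u^{-1/2})$, and let $\Gamma_u$ be a gamma variable with shape $u$ and unit scale. The cumulants of $\ln\Gamma_u$ satisfy $|\psi(u)-\ln(u+1)|\lesssim1/u$ and $|\psi_{k-1}(u)|\lesssim u^{-k}+u^{1-k}$ for $k\ge2$. Thus, for each fixed $k$,
\begin{equation}\label{eq:lg}
\|\ln\Gamma_u-\ln(u+1)\|_{L^k}\lesssim\sigma(u).
\end{equation}

We first take norms under $\tb(\alpha_*,\beta)$, where $\alpha_*$ is $\alpha$ or $\alpha+p$. The moment formula of the beta distribution gives $\|X\|_{L^k}\lesssim(\alpha+1)r$. Writing $X=\Gamma_{\alpha_*}/(\Gamma_{\alpha_*}+\Gamma_\beta)$ with independent gamma variables and applying \eqref{eq:lg}, we get
\[
\|\ln X\|_{L^k}\lesssim\ln\frac{s+1}{\alpha+1}+\sigma(\alpha),\qquad\|\ln Y\|_{L^k}\lesssim1+\sigma(\beta).
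\]
So $r\alpha\|\ln X\|_{L^k}+r\beta\|\ln Y\|_{L^k}\lesssim1$. For RSA we have $1\le f_1\le1-\ln X$ and $1\le f_2\le1-\ln Y$. With $Q=\alpha+\beta X$, it follows for both estimators that
\begin{equation}\label{eq:e0}
\|e_0\|_{L^k}\lesssim m^{-1/2},\qquad|e_0'|\le rQ\,m^{-1/2}.
\end{equation}
By \eqref{eq:d} and its mirror image, $0<e_1'\lesssim1+(s+1)X/(\alpha+1)$. Also $\E_+e_1=0$. Let $\tilde X\sim\tb(\alpha+1,\beta+1)$ be independent of $X$, with logit $\tilde T$. Then
\[
|e_1(X)-e_1(\tilde X)|\lesssim|T-\tilde T|\Big\{1+\frac{(s+1)(X+\tilde X)}{\alpha+1}\Big\}.
\]
The factor in braces has bounded moments, and $T=\ln\Gamma_{\alpha_*}-\ln\Gamma_\beta$. By the Jensen and Cauchy--Schwarz inequalities and \eqref{eq:lg},
\begin{equation}\label{eq:e1}
\|e_1\|_{L^k}\lesssim\|T-\tilde T\|_{L^{2k}}\lesssim\sigma(\alpha_*)+\sigma(\beta),\qquad\|e_1'\|_{L^k}\lesssim1 .
\end{equation}
Finally, $\ell_0'=Z$, $|Z|\le Q$ and $|\ell_1'|\lesssim Q\sqrt{\beta_*/\alpha}$.

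Suppose that $\alpha\ge1$, so $\varrho=1$, and take $\alpha_*=\alpha$. For even $k$, the identity $\E\,\A(Z^{k-1})=0$ and H\"older's inequality give $\|Z\|_{L^k}^2\le(k-1)\|sX\|_{L^{k/2}}\lesssim\alpha$. Also $\|Q\|_{L^k}\lesssim\alpha$. Hence $\|\ell_j'\|_{L^k}\lesssim\alpha^{1/2}$, $\|e_i\|_{L^k}\lesssim\alpha^{-1/2}$ and $\|e_i'\|_{L^k}\lesssim1$. This bounds the first two terms in \eqref{eq:mom}.

Suppose that $\alpha<1$. Then $\alpha=\beta_*\varrho$, $m\asymp\beta_*^2\varrho$ and $\E(\beta X)^p\lesssim\beta^p\mu r^{p-1}\lesssim\beta_*^p\varrho$. For $F\ge0$, a change of measure therefore gives
\[
\E[Q^pF]\lesssim\alpha^p\,\E F+\beta_*^p\varrho\,\E_{(\alpha+p,\beta)}F .
\]
Using \eqref{eq:e0} and \eqref{eq:e1} for both values of $\alpha_*$, we find
\[
\E|Qe_0|^p+\E|e_0'|^p\lesssim\varrho^{1-p/2},\qquad\E|Qe_1|^p+\E|e_1'|^p\lesssim1 .
\]
Since $|Z|\le Q$ and $\sqrt\varrho\,|\ell_j'|\lesssim Q$, the first two terms in \eqref{eq:mom} are again bounded as claimed.

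For the third term we use cumulants of order $k\ge2$. Uniformly in $u>0$, we have $u^k\psi_{k-1}(u)=(-1)^k(k-2)!\,u+O(1)$. The $k$th cumulant of $\ell_0$ is $\alpha^k\psi_{k-1}(\alpha)+\beta^k\psi_{k-1}(\beta)-s^k\psi_{k-1}(s)$, and is therefore bounded. Up to centring, $\ell_1=c_1\alpha\ln X-c_2\beta\ln Y$ with $c_1\lesssim(1+\alpha)^{-1/2}$ and $c_2\asymp\sqrt{\beta_*/\alpha}$. The $k$th cumulant of $\alpha\ln X$ is $O(1+\alpha)$. That of $\beta\ln Y$ is at most $\alpha\beta^k|\psi_k(\beta)|\lesssim\alpha/\beta_*$ in absolute value. Each of the two terms of $\ell_1$ thus has $k$th cumulant $O(\varrho^{1-k/2})$. Expressing central moments through cumulants completes the proof of \eqref{eq:mom}.

By \eqref{eq:stein}, $M_{ij}=-\cov(\A e_i,\ell_j)$, so $M$ is bounded. We have $|\det(v_0,v_1)|=s\sqrt{m/(1+r)}$. By \eqref{eq:J} and \eqref{eq:W},
\[
|\det M|=\frac1{\sqrt{1+r}}\quad\text{for SAM},\qquad|\det M|=\frac{W(\mu d_1+\nu d_2)}{\sqrt{1+r}}\ge\frac1{4\sqrt2}\quad\text{for RSA}.
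\]
So $M^{-1}$ is bounded. Lastly, for $v=t_0v_0+t_1v_1$ we have $(Mt)_i=-\cov(\A e_i,\ell_v)$. Thus $|t|\lesssim|Mt|\lesssim\|v\|\lesssim|t|$ by \eqref{eq:mom} with $p=2$.\hfill$\square$

\subsection{Proof of Proposition \ref{P2}}

The upper bounds are trivial for $N<1$, so we assume $N\ge1$ when proving them.

\subsubsection{Proof of Proposition \ref{P2} (i)}

Let $\zeta(X)\in\mathbb R^8$ collect the centred variables $\A e_i$, $\ell_j$ and $\sqrt\varrho\,(e_i\ell_j'-M_{ij})$, and put $S=n^{-1/2}\sum_{k=1}^n\zeta(X_k)$. By Lemma~\ref{L2} and Rosenthal's inequality,
\begin{equation}\label{eq:S}
\E|\zeta|^p\lesssim\varrho^{1-p/2},\qquad\E|S|^p\lesssim1+N^{1-p/2}\lesssim1 .
\end{equation}
Write $\hat\theta-\theta=t_0v_0+t_1v_1$ and $e=(e_0,e_1)^\T$. By linearity, the estimating equations are $\overline{\A e}+\hat Mt=0$, where $\A$ is taken at the true parameter and $\hat M_{ij}=\overline{e_i\ell_j'}$. Note that $|\hat M-M|\le|S|/\sqrt N$. Let $O=\{|S|\le c\sqrt N\}$, with $c$ a small universal constant. On $O$, the matrix $\hat M$ has a bounded inverse, and so
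\begin{equation}\label{eq:exp}
\sqrt n\,\|\hat\theta-\theta\|\lesssim|S|,\qquad\sqrt n\,\|\hat\theta-\theta-\Lambda\|\lesssim|S|^2/\sqrt N .
\end{equation}
Here $\Lambda=-(v_0,v_1)M^{-1}\overline{\A e}$ is a centred sample mean with covariance $\Sigma/n$.

Since $\nu\ge1/2$ and $(s+1)\mu\nu\gtrsim\varrho$, formula \eqref{eq:norm} gives
\begin{equation}\label{eq:rel}
\max(|\tau_1|,|\tau_2|)\lesssim\|(\alpha\tau_1,\beta\tau_2)^\T\|/\sqrt\varrho .
\end{equation}
Thus $\err(\hat\theta,\theta)\lesssim|S|/\sqrt N$ on $O$. For $\varepsilon\le1$, the event $\err(\hat\theta,\theta)\ge\varepsilon$ therefore implies $|S|\gtrsim\varepsilon\sqrt N$. Markov's inequality and \eqref{eq:S} finish the proof.

\subsubsection{Proof of Proposition \ref{P2} (ii)}\label{app:be}

We use Corollary 2.2 of \citet{shao}, which reads as follows in dimension two. Let $V=\sum_k\omega_k$, where $\omega_k$ is a centred function of $X_k$ and $\cov(V)$ is the identity. Let $\hat V$ be a statistic with $|\hat V-V|1_O\le\Delta$, and let $\Delta^{(k)}$ be independent of $X_k$. Then the distance between $\hat V$ and $\mathcal N$ over convex sets is at most
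\[
259\sqrt2\sum_k\E|\omega_k|^3+2\E[|V|\Delta]+2\sum_k\E\big[|\omega_k|\,|\Delta-\Delta^{(k)}|\big]+\PP(O^c).
\]

Take $\hat V=\sqrt n\,\Sigma^{-1/2}(\hat\theta-\theta)$ and $V=\sqrt n\,\Sigma^{-1/2}\Lambda$. Since $\Sigma^{-1}\preceq\I$, we have $|\omega_k|\lesssim|\zeta(X_k)|/\sqrt n$ and $|V|\lesssim|S|$. By \eqref{eq:exp}, we may choose
\[
\Delta=C|S|^2/\sqrt N,\qquad\Delta^{(k)}=C|S^{(k)}|^2/\sqrt N,\qquad S^{(k)}=S-\zeta(X_k)/\sqrt n .
\]
Now \eqref{eq:S} gives $\E|\zeta|^3\lesssim\varrho^{-1/2}$, $\E|S|^3\lesssim1$ and $\PP(O^c)\lesssim1/N$. The first, second and fourth terms are therefore $\lesssim N^{-1/2}$. By independence, the third term is
\[
\lesssim N^{-1/2}\big(\E|\zeta|^2\,\E|S^{(1)}|+n^{-1/2}\E|\zeta|^3\big)\lesssim N^{-1/2}.
\]
This proves the upper bound.

For the lower bound, put $u=(0,\beta)^\T$ if $\alpha<1$, and $u=\theta$ otherwise. By \eqref{eq:norm}, $\|u\|^2\le\alpha+2\mu$ in the first case and $\|u\|^2\le1$ in the second. In both cases $\|u\|^2\le3\varrho$. The Cauchy--Schwarz inequality gives $\Sigma_{22}\ge(\I^{-1})_{22}\ge\beta^2/(3\varrho)$. The normal approximation thus assigns probability at least $\Phi(-\sqrt{3N})$ to the half-plane $\{\hat\beta\le0\}$, whose true probability is zero.

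\subsubsection{Proof of Proposition \ref{P2} (iii)}

With $u$ as above, let $\theta^*=\theta+3\varepsilon u$. For all $\lambda\ge0$ we have $\|u\|^2_{\theta+\lambda u}\le3\varrho$. In the first case this holds because $\I_{22}$ decreases in $\beta$, and in the second it follows from \eqref{eq:norm}. By Taylor's formula for the log-normalizer, the Kullback--Leibler divergence between the laws of the two samples is
\[
\mathrm{KL}=n\int_0^{3\varepsilon}(3\varepsilon-\lambda)\|u\|^2_{\theta+\lambda u}\,d\lambda\le14N\varepsilon^2 .
\]
The events $\err(\check\theta,\theta)<\varepsilon$ and $\err(\check\theta,\theta^*)<\varepsilon$ are disjoint, because $1+\varepsilon\le(1+3\varepsilon)(1-\varepsilon)$. Every test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ \citep[Theorem 2.2]{tsybakov}, and the claim follows.

\subsection{Proof of Proposition \ref{P3}}

Part (i) follows from the positivity of $\hat\theta$ \citep[Propositions 1 and 2]{chen} and the invertibility of $\I$.

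For part (ii), we first control the variation of $\I$ by the usual self-concordance argument \citep[cf.][]{ostrovskii}. At every parameter, Lemma~\ref{L2} gives $\E\ell_v^4\lesssim\|v\|^4/\varrho$. Let $\|u\|_\theta/\sqrt\varrho$ be smaller than a suitable universal constant. By \eqref{eq:rel}, the segment $\theta+\lambda u$, $0\le\lambda\le1$, lies in the parameter space, and $\varrho$ changes along it by a bounded factor. Hence
\[
\Big|\frac d{d\lambda}\|v\|^2_{\theta+\lambda u}\Big|=\big|\E_{\theta+\lambda u}[\ell_u\ell_v^2]\big|\lesssim\varrho^{-1/2}\|u\|_{\theta+\lambda u}\|v\|^2_{\theta+\lambda u}.
\]
Integrating with $v=u$ shows that $\|u\|_{\theta+\lambda u}\le2\|u\|_\theta$. Integrating for general $v$ then gives
\begin{equation}\label{eq:sc}
\big|\|v\|^2_{\theta+\lambda u}-\|v\|^2_\theta\big|\lesssim\varrho^{-1/2}\|u\|_\theta\|v\|^2_\theta .
\end{equation}

We now work on $O$, decreasing $c$ if necessary, and take $u=\hat\theta-\theta$. By \eqref{eq:exp}, $\varrho^{-1/2}\|u\|\lesssim|S|/\sqrt N$. Let $\bar\ell$ be the mean score at $\theta$, and put $\Lambda^+=\I^{-1}\bar\ell$. This is a centred sample mean with covariance $\I^{-1}/n$. By Lemma~\ref{L2}, $\sqrt n\,\I^{1/2}\Lambda^+$ is a uniformly bounded linear function of $S$. The mean score at $\hat\theta$ is $\bar\ell-\bar\I u$, where $\bar\I=\int_0^1\I(\theta+\lambda u)\,d\lambda$. Therefore
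\[
u+\delta=\I(\hat\theta)^{-1}\bar\ell+\I(\hat\theta)^{-1}\{\I(\hat\theta)-\bar\I\}u .
\]
By \eqref{eq:sc},
\[
\sqrt n\,\|u+\delta-\Lambda^+\|\lesssim|S|^2/\sqrt N,\qquad\sqrt n\,\|\delta\|\lesssim|S| .
\]

It remains to account for the exponential. Write $\delta=(\hat\alpha\tau_1,\hat\beta\tau_2)^\T$ and $\tau=\max(|\tau_1|,|\tau_2|)$. Then $\tau\lesssim|S|/\sqrt N$ by \eqref{eq:rel}. Relative to $\hat\theta$, the vector $\hat\theta^+-\hat\theta-\delta$ has coordinates $\exp(\tau_k)-1-\tau_k$. The function $\exp(t)-1-t$ vanishes at zero and has Lipschitz constant $\lesssim\tau$ on $[-\tau,\tau]$. Applying \eqref{eq:norm} at $\hat\theta$, term by term, gives
\[
\|\hat\theta^+-\hat\theta-\delta\|_{\hat\theta}\lesssim\tau\|\delta\|_{\hat\theta}.
\]
Together with \eqref{eq:sc}, this proves \eqref{eq:exp} for $(\hat\theta^+,\Lambda^+)$. The proofs of Proposition~\ref{P2} (i) and (ii) now apply with $\Sigma=\I^{-1}$.

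For part (iii), multiply $\sqrt n\,\I^{1/2}(\hat\theta^+-\theta)$ by the scalar $\|\hat\theta^+-\theta\|_{\hat\theta^+}/\|\hat\theta^+-\theta\|_\theta$, taken to be one if $\hat\theta^+=\theta$. The squared length of the resulting vector $\hat V$ is the quadratic form in (iii). By \eqref{eq:sc}, the scalar differs from one by $\lesssim|S|/\sqrt N$ on $O$. Hence $|\hat V-\sqrt n\,\I^{1/2}\Lambda^+|\lesssim|S|^2/\sqrt N$ on $O$. The argument of Section~\ref{app:be}, applied to centred discs, completes the proof.

\end{document}
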